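# On Newton polyhedra admitting Pareto solutions in polynomial vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convenient Newton polyhedra $N_1,\dots,N_m\subset\mathbb R^n$ allow the polynomial problem
$$\mathrm{Min}_{\,\mathbb R^m_+}\{f(x)\mid x\in\mathbb R^n\}$$
to have Pareto solutions for a nonempty open set of coefficients. We first prove that every $m$-tuple does so exactly when $m\ge 2^n$, except that the threshold is $3$ for $n=2$. We then characterize the admissible pairs by a parity condition and show that recognizing admissible triples is NP-hard. Finally, we give a topological condition that is always necessary, and is sufficient after large odd dilations. For a common polyhedron, it expresses the least number of objectives through a Borsuk–Ulam index.

## 1 Introduction

Many existence theorems are available for vector optimization problems; see [3, 12, 13, 16] and the works cited there. This paper concerns the problem
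$$\mathrm{Min}_{\,\mathbb R^m_+}\{f(x)\mid x\in\mathbb R^n\},\tag{VP}$$
in which each $f_i$ is a polynomial with a prescribed convenient Newton polyhedron $N_i$. We call $(N_1,\dots,N_m)$ *solvable* if (VP) has a Pareto solution for a nonempty open set of coefficients.

For $m=1$ the situation is well understood: a polyhedron is solvable if, and only if, all its vertices have even coordinates (see [2, 5]).

Now let $m>1$. Kim, Phạm and Tuyen [13, Corollary 4.3] proved that a convenient map which is Khovanskii non-degenerate at infinity has a Pareto solution as soon as its image has a nonempty bounded section. Jiao, Lee and Phạm [12] recently obtained necessary and sufficient conditions for non-degenerate problems, also under constraints. Nie and Yang [16] studied how to detect nonexistence.

These results test a given map. They do not say for which polyhedra a generic map can pass the test. The scalar answer does not carry over. The pair $x_2^2\pm x_1(1+x_2^2)$ keeps Pareto solutions under small perturbations of its coefficients, although neither component is bounded from below. So we ask: *which tuples of Newton polyhedra are solvable, and how many objectives does it take?* We have not found this question in the literature.

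**Contribution.** Working with the faces at infinity, we obtain the following.

(a) All $m$-tuples in $\mathbb R^n$ are solvable if, and only if, $m\ge 2^n$ (for $n\ne2$) or $m\ge3$ (for $n=2$). When the polyhedra coincide, $n+1$ objectives always suffice.

(b) Solvable pairs are characterized by parities at the vertices and edges of $N_1+N_2$, and can be recognized in polynomial time. For triples the problem is NP-hard.

(c) For every $m$, solvability after odd dilation is equivalent to a covering property. For a common polyhedron, the least number of objectives is then $2$ plus the $\mathbb Z_2$-index of an explicit cell complex. Determining this number includes the immersion problem for real projective spaces. Without dilation, the number can be exponentially larger.

Section 2 fixes notation and recalls the tools. Section 3 reduces solvability to a positivity condition. The results (a)–(c) are proved in Section 4, and Section 5 concludes.

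## 2 Preliminaries

Vectors in $\mathbb R^m$ are ordered componentwise. A point $x^*$ is a *Pareto solution* if $f(x)\le f(x^*)$ implies $f(x)=f(x^*)$. It is a *weak Pareto solution* if no $x$ satisfies $f_i(x)<f_i(x^*)$ for all $i$. The *sections* of $f(\mathbb R^n)$ are the sets $f(\mathbb R^n)\cap(t-\mathbb R^m_+)$.

Put $T:=(\mathbb R\setminus\{0\})^n$ and $G:=\{\pm1\}^n$. The points of $2\mathbb Z^n$ are called *even*, and $\equiv$ denotes congruence modulo $2$. If some exponents $\kappa$ are linearly independent modulo $2$, the signs $\sigma^\kappa$ can be prescribed arbitrarily by choosing $\sigma\in G$.

By a *polyhedron* $N$ we always mean the convex hull of a finite subset of $\mathbb N^n$ that contains the origin and a nonzero point of each axis. Its vertex set is $V(N)$. Its face maximizing $\langle w,\cdot\rangle$ is $N^w$. Thus $0\notin N^w$ exactly when $w$ has a positive coordinate.

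Let $\mathcal P(N)$ be the space of real polynomials with exponents in $N$. For $g\in\mathcal P(N)$ and a face $\Delta$, the *principal part* $g_\Delta$ is the sum of the terms with exponents in $\Delta$. Principal parts in a given direction $w$ are multiplicative. Those of
$$Q_N:=\sum_{v\in V(N)}x^{2v}\in\mathcal P(2N)$$
are positive on $T$.

For $\mathbf N=(N_1,\dots,N_m)$ put $\mathcal P(\mathbf N):=\prod_i\mathcal P(N_i)$. A *face at infinity* of $\mathbf N$ is a tuple $\Delta=(\Delta_1,\dots,\Delta_m)=(N_1^w,\dots,N_m^w)$, where $w$ has a positive coordinate. For $f\in\mathcal P(\mathbf N)$, $\xi\in T$ and $t^w\xi:=(t^{w_j}\xi_j)_j$, we then have
$$f_i(t^w\xi)=t^{h_i}\big(f_{i,\Delta_i}(\xi)+o(1)\big)\quad\text{as }t\to+\infty,\qquad\text{with }h_i>0.\tag{1}$$

**Definition 2.1.** The tuple $\mathbf N$ is *solvable* if the maps $f\in\mathcal P(\mathbf N)$ for which (VP) has a Pareto solution form a set with nonempty interior.

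For a face $\Delta$ of $N$, possibly $N$ itself, and $\xi\in T$, let
$$\omega_\Delta(\xi):=\sum_{v\in V(\Delta)}|\xi^v|,\qquad \mu_\Delta(\xi):=\frac1{\omega_\Delta(\xi)}\sum_{v\in V(\Delta)}|\xi^v|\,v .$$
Note that $\omega_N(x)\ge\|x\|_\infty$. The next lemma restates the fact that the moment map is a homeomorphism from the nonnegative part of a toric variety onto its polytope.

**Lemma 2.1** (see [9, Section 4.2], [20]). *The map $\mu_\Delta$ sends each orthant of $T$ onto the relative interior of $\Delta$. There are continuous functions $\beta_v\colon N\to[0,1]$, $v\in V(N)$, such that for all $\Delta$ and $\xi$, the value $\beta_v(\mu_\Delta(\xi))$ is $|\xi^v|/\omega_\Delta(\xi)$ if $v\in\Delta$, and $0$ otherwise.*

Let $A$ be a finite alphabet. A *combinatorial line* in $A^H$ is given by a nonempty set $M\subset\{1,\dots,H\}$ and letters $a_t$, $t\notin M$. It consists of the words that have these letters outside $M$ and are constant on $M$.

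**Theorem 2.1** (Hales–Jewett [11]). *For some $H$, every two-colouring of $A^H$ has a monochromatic combinatorial line.*

Finally, let $Y$ be a compact space with a free involution. Its *index* $\operatorname{ind}Y$ is the least $q$ for which there is a continuous odd map $Y\to S^q$, with $\operatorname{ind}\emptyset:=-1$. The Borsuk–Ulam theorem says that $\operatorname{ind}S^q=q$; see [14].

## 3 Solvability and faces at infinity

### 3.1 A compactification

The following gluing is a variant of the usual description of real and spherical toric varieties; see [19]. For a face $\Delta$ of $N$, let $L_\Delta$ be the set of lattice points of its affine hull.

**Definition 3.1.** Let $X_N$ be the quotient of $N\times G$ in which, for $p$ in the relative interior of $\Delta$, we identify $(p,\sigma)$ with $(p,\tau)$ if $\sigma^\kappa=\tau^\kappa$ for all $\kappa\in L_\Delta$. The classes $[p,\sigma]$ and $[p,\tau]$ are *antipodal* if $\sigma^\kappa=-\tau^\kappa$ for all $\kappa\in L_\Delta$. The set of points having an antipode is denoted by $Y_N$.

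By linear algebra over $\mathbb F_2$, the set $Y_N$ is the part of $X_N$ lying over those faces $\Delta$ for which $L_\Delta$ has no even point. By Lemma 2.1, every point of $X_N$ has the form
$$z_\Delta(\xi):=[\mu_\Delta(\xi),\operatorname{sgn}\xi].$$

**Lemma 3.1.**

(i) *For odd $k$ and $g\in\mathcal P(kN)$, the formula*
$$\hat g(z_\Delta(\xi)):=g_{k\Delta}(\xi)/\omega_\Delta(\xi)^k$$
*defines a continuous function on $X_N$ that takes opposite values at antipodal points.*

(ii) *For large odd $l$, the map $\Phi:=(\widehat{x^\kappa})_{\kappa\in lN\cap\mathbb Z^n}$ has no zero, and $\Psi:=\Phi/\|\Phi\|$ embeds $X_N$ in a sphere. Moreover, $\Psi(z)=-\Psi(z')$ exactly when $z$ and $z'$ are antipodal.*

*Proof.* (i) We may take $g=x^\kappa$. Write $\kappa=\sum t_vv$ with $t_v\ge0$ and $\sum t_v=k$. The function
$$(p,\sigma)\mapsto\sigma^\kappa\prod_{t_v>0}\beta_v(p)^{t_v}$$
is continuous on $N\times G$. It has the stated values, because $\kappa\in k\Delta$ exactly when all $v$ with $t_v>0$ lie in $\Delta$. In that case $\kappa\equiv\kappa-(k-1)v\in L_\Delta$ for any $v\in V(\Delta)$. Hence the function descends to $X_N$ and changes sign at antipodes.

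(ii) The affine hull of $l\Delta$ has lattice points $(l-1)v+L_\Delta$, and $l\Delta$ contains arbitrarily large relative balls as $l$ grows. So for large odd $l$ and every $\Delta$, each residue of $L_\Delta$ modulo $2$ occurs in $l\Delta$.

The coordinate $lv$ of $\Phi([p,\sigma])$ has absolute value $\beta_v(p)^l$. Also $\sum\beta_v(p)=1$ and $\sum\beta_v(p)v=p$. Thus $\Phi\ne0$, and $\Psi([p,\sigma])=\pm\Psi([p',\tau])$ forces $p=p'$. Comparing the signs of the coordinates then gives $\sigma^\kappa=\pm\tau^\kappa$ on $L_\Delta$. The rest follows from (i) and compactness. ∎

In particular, $X_N$ is compact and metrizable, and $Y_N$ is a closed subset with a continuous free involution. For a tuple $\mathbf N$, put
$$X_\infty:=\big\{(z_{\Delta_1}(\xi),\dots,z_{\Delta_m}(\xi))\mid \Delta\text{ a face at infinity},\ \xi\in T\big\}\subset\prod_iX_{N_i}.$$

**Lemma 3.2.** *$X_\infty$ is the set of limit points of $(z_{N_i}(x))_i$ as $\|x\|\to\infty$ in $T$. In particular, it is compact.*

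*Proof.* Each point of $X_\infty$ is the limit along a curve $t^w\xi$.

Conversely, let $x$ run through a sequence in $T$ tending to infinity, and put $N:=\sum N_i$. Passing to a subsequence, we may assume that $\operatorname{sgn}x=\operatorname{sgn}\xi$ and $\mu_N(x)\to\mu_{N^w}(\xi)$ for some $w$ and $\xi$. Since $\beta_0(\mu_N(x))=1/\omega_N(x)\to0$, we have $0\notin N^w$. By Lemma 3.1(i), $|x^\kappa|/\omega_N(x)$ tends to $|\xi^\kappa|/\omega_{N^w}(\xi)$ for lattice points $\kappa\in N^w$, and to $0$ for the other lattice points of $N$.

Fix $i$ and a lattice point $u\in\sum_{j\ne i}N_j^w$. Apply the preceding limit to $\kappa=u+v$ with $v\in V(N_i)$, and divide by the sum over $v$. Since $u+v\in N^w$ exactly when $v\in N_i^w$, we get $\mu_{N_i}(x)\to\mu_{N_i^w}(\xi)$. ∎

### 3.2 Positivity at infinity

**Definition 3.2.** A map $f\in\mathcal P(\mathbf N)$ is *positive on* a face at infinity $\Delta$ if
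$$\max_i f_{i,\Delta_i}(\xi)>0\quad\text{for all }\xi\in T.$$
It is *positive at infinity* if this holds for every such face. The face $\Delta$ is *critical* if no $\Delta_i$ contains an even point.

The next proposition is of a known type; compare [12, Theorem 4.1] and [18]. We include the short proof.

**Proposition 3.1.**

(i) *The maps that are positive at infinity form an open set. Each of them is proper, has only bounded sections, and has a Pareto solution.*

(ii) *There is a dense open set $\mathcal U\subset\mathcal P(\mathbf N)$ such that, if $f\in\mathcal U$ is not positive at infinity, then all $f_i$ tend to $-\infty$ along a common curve.*

*Consequently, $\mathbf N$ is solvable if, and only if, some $f\in\mathcal P(\mathbf N)$ is positive at infinity.*

*Proof.* (i) Positivity at infinity means that $\max_i\hat f_i(z_i)>0$ on the compact set $X_\infty$, which is an open condition. By Lemma 3.2, there is then $c>0$ such that $\max_if_i(x)/\omega_{N_i}(x)\ge c$ for all large $x\in T$. By density, $\max_if_i(x)\ge c\|x\|_\infty$ for all large $x\in\mathbb R^n$. So all the sets $\{f\le t\}$ are compact, and a minimizer of $\sum f_i$ on $\{f\le f(0)\}$ is a Pareto solution.

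(ii) For each face at infinity $\Delta$ and each nonempty $I\subset\{1,\dots,m\}$, the map $(f,\xi)\mapsto(f_{i,\Delta_i}(\xi))_{i\in I}$ is a submersion on $\mathcal P(\mathbf N)\times T$. By Sard's theorem with parameters, $0$ is a regular value of every $(f_{i,\Delta_i})_{i\in I}$ on $T$, for $f$ outside a semi-algebraic null set. Let $\mathcal U$ be the complement of the closure of this set.

Suppose that $f\in\mathcal U$ and $f_{i,\Delta_i}(\xi)\le0$ for all $i$. The vanishing components have independent gradients at $\xi$, so a small change of $\xi$ makes all components negative. Now apply (1). ∎

**Remark 3.1.** The maps in $\mathcal U$ are convenient and Khovanskii non-degenerate at infinity. So $\mathbf N$ is solvable exactly when the class in [13, Corollary 4.3] has nonempty interior in $\mathcal P(\mathbf N)$. Otherwise almost every $f$ has no bounded section and no weak Pareto solution. The proposition also shows that adding a polyhedron to a solvable tuple keeps it solvable.

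**Lemma 3.3.** *If some $g\in\mathcal P(\mathbf N)$ is positive on all critical faces, then $\mathbf N$ is solvable.*

*Proof.* Let $E_i$ be the sum of the monomials $x^\kappa$ over the even points $\kappa\in N_i$. Then $\hat E_i\ge0$, and $\hat E_i(z_{\Delta_i}(\xi))>0$ if $\Delta_i$ contains an even point. So the open sets
$$\{z\in X_\infty\mid\max_i(\hat g_i+M\hat E_i)(z_i)>0\}$$
increase with $M>0$ and cover $X_\infty$. By compactness, $g+ME$ is positive at infinity for large $M$. ∎

## 4 Existence of Pareto solutions

### 4.1 Many objectives

Our first main result gives the number of objectives beyond which the polyhedra impose no obstruction.

**Theorem 4.1.** *Let $m_2:=3$, and $m_n:=2^n$ for $n\neq2$. Every $m$-tuple of polyhedra in $\mathbb R^n$ is solvable if, and only if, $m\ge m_n$.*

*Furthermore, if $n\ge3$ and $m<2^n$, there is an $m$-tuple such that no map having exactly these Newton polyhedra admits a weak Pareto solution.*

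The proof needs a Ramsey-type lemma. It uses the partite construction of Nešetřil and Rödl [15]; for another planar use of Theorem 2.1, see [17].

Let $\ell_i(y):=y_1+iy_2$ for $y\in\mathbb Z^2$ and $i=1,\dots,m$. A *picture* is a finite set $F\subset\mathbb Z^2$ together with labellings $\lambda_i\colon\ell_i(F)\to\{1,\dots,n\}$.

**Lemma 4.1.** *If $m<2^n$, there is a picture $F$ with the following property. For any maps $\varepsilon_i\colon\ell_i(F)\to\{\pm1\}$, there are $y\in F$ and $\sigma\in G$ such that*
$$\varepsilon_i(\ell_i(y))\,\sigma_{\lambda_i(\ell_i(y))}=-1\quad\text{for }i=1,\dots,m.$$

*Proof.* A *copy* of one picture in another is its image under a label-preserving map $y\mapsto\gamma y+b$ with $\gamma>0$. We first prove the following claim.

*Given a picture $F$ and a pair $(i,j)$, there is a picture $F'$ such that every map $\varepsilon_i\colon\ell_i(F')\to\{\pm1\}$ is constant on the $\ell_i$-values labelled $j$ of some copy of $F$ in $F'$.*

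Let $A:=\ell_i(F)$ and $A_j:=\lambda_i^{-1}(j)$, which we may assume nonempty. Take $H$ from Theorem 2.1 for the alphabet $A_j$. Choose positive integers $\gamma_1,\dots,\gamma_H$ such that $a\mapsto\sum\gamma_ta_t$ is injective on $A^H$. To each combinatorial line $(M,(a_t)_{t\notin M})$ of $A_j^H$, attach a map
$$\phi(y):=\Big(\sum_{t\in M}\gamma_t\Big)y+b,\qquad b\in\mathbb Z^2,\quad\ell_i(b)=\sum_{t\notin M}\gamma_ta_t .$$
We may move $b$ along $\ker\ell_i$, on which no other $\ell_{i'}$ is constant. Hence we can arrange that, for each $i'\ne i$, the sets $\ell_{i'}(\phi(F))$ are pairwise disjoint.

Let $F'$ be the union of the sets $\phi(F)$, with the labels transported from $F$. No conflict arises for $i'\ne i$. For the index $i$, the number $\ell_i(\phi(y))$ encodes the word with letter $\ell_i(y)$ on $M$ and letters $a_t$ elsewhere. This word determines the label of $\ell_i(y)$: it is $j$ if all letters lie in $A_j$, and otherwise it is the label of the only letter outside $A_j$. So $F'$ is a picture. Colour each $a\in A_j^H$ by $\varepsilon_i(\sum\gamma_ta_t)$. A monochromatic line gives the required copy, which proves the claim.

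Now let $F_0:=\{1,\dots,n^m\}\times\{0\}$. Each $\ell_i$ is injective on $F_0$, so we can label $F_0$ in such a way that every tuple in $\{1,\dots,n\}^m$ occurs at some point. Apply the claim successively for all pairs $(i,j)$, and let $F$ be the final picture.

Given the maps $\varepsilon_i$, pass to copies in the reverse order. We reach a copy of $F_0$ on which each $\varepsilon_i$ depends only on the label $j$; call its value $\varepsilon_{ij}$. As $m<2^n$, some $\sigma\in G$ differs from all $m$ vectors $(\varepsilon_{i1},\dots,\varepsilon_{in})$. Choose $j_i$ with $\sigma_{j_i}\ne\varepsilon_{ij_i}$, and let $y$ be the point of the copy with labels $(j_1,\dots,j_m)$. ∎

*Proof of Theorem 4.1.* We proceed in three steps.

*Step 1: $2^n$ objectives suffice.* Index the polyhedra by $\tau\in G$ and put $f_\tau:=\sum_{v\in V(N_\tau)}\tau^vx^v$. Every principal part of $f_\tau$ is positive on the orthant with sign $\tau$. So $f$ is positive at infinity.

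*Step 2: fewer than $m_n$ objectives do not.* If $n\le2$ and $m<m_n$, then $m\le n$. Take all $N_i$ equal to the standard simplex. A generic affine map $\mathbb R^n\to\mathbb R^m$ is onto, so it has no Pareto solution.

Let $n\ge3$ and $m<2^n$. Take $F$ from Lemma 4.1, translated into the positive quadrant, and put $w(y):=(y_1,y_2,1,0,\dots,0)$. Choose an integer $R$ larger than all $\ell_i(y)^2$ and an even integer $D$ larger than all $2\|w(y)\|_\infty$, where $y\in F$. For $a\in\ell_i(F)$ let
$$\kappa^{i,a}:=D\,(2a,\,2ia,\,R-a^2,\,0,\dots,0)+e_{\lambda_i(a)}\in\mathbb N^n .$$
Let $N_i$ be the convex hull of these points and $0,2e_1,\dots,2e_n$. We have
$$\langle w(y),\kappa^{i,a}\rangle=D\big(R+\ell_i(y)^2-(a-\ell_i(y))^2\big)+w_{\lambda_i(a)}(y),$$
and the last term lies in $[0,D/2)$. Therefore $N_i^{w(y)}$ is the single point $\kappa^{i,\ell_i(y)}$.

Suppose that each $f_i$ has Newton polyhedron $N_i$, and let $\varepsilon_i(a)$ be the sign of its coefficient at the vertex $\kappa^{i,a}$. Take $y$ and $\sigma$ from Lemma 4.1. Since $\kappa^{i,a}\equiv e_{\lambda_i(a)}$, all principal parts in the direction $w(y)$ are negative at $\sigma$. By (1), all $f_i$ tend to $-\infty$ along $t^{w(y)}\sigma$, so $f$ has no weak Pareto solution. Such maps $f$ are dense in $\mathcal P(\mathbf N)$, and hence $\mathbf N$ is not solvable.

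*Step 3: three objectives suffice for $n=2$.* We seek $f_i=\sum_{v\in V(N_i)}c_{i,v}x^v$ with all $c_{i,v}\ne0$. Walk once around the polygon $N_1+N_2+N_3$, starting at the origin. On an edge with primitive direction $e$, each summand $\Delta_i$ is a point or a segment $[v,v+le]$ with $l\ge1$. In the latter case $f_{i,\Delta_i}$ is a binomial. Its first term dominates for $|x^e|<r_i$ and its second for $|x^e|>r_i$, where $r_i:=|c_{i,v}/c_{i,v+le}|^{1/l}$.

Fix the numbers $|c_{i,v}|$ so that the $r_i$ are distinct on each edge. On each edge, replace first terms by second terms one at a time, in the order of increasing $r_i$. This gives a sequence of *states*, each consisting of one term of each $f_i$. The first state consists of the constant terms. An entering term is either constant or has not appeared before.

To each term attach the set of $\sigma\in G$ at which it is positive. Terms with even exponent receive a positive coefficient, so their set is $G$. For any other term, the sign of the coefficient selects one of two complementary two-element sets. We choose these signs in order of appearance so that, in each state:

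1. the three sets cover $G$;
2. the sets of the two terms kept in the next state, if there is one, cover at least three elements.

Both conditions hold in the first state. Let $A,B$ be the kept sets, so that $|A\cup B|\ge3$, and let $C$ be the entering set. If $C=G$, there is nothing to do. If $|A\cup B|=3$, choose $C$ to contain the missing element; then any two of $A,B,C$ cover at least three elements. If $A\cup B=G$, the first condition holds, and the second excludes at most one of the two choices of $C$.

Finally, let $\Delta$ be a face at infinity and $\xi\in T$. If the principal parts have at $\xi$ the signs of the terms of some state, one of them is positive by the first condition. The only other possibility is that $\Delta$ comes from an edge and $|\xi^e|=r_i$ for exactly one $i$. If the other two principal parts are not positive at $\xi$, the first condition for two consecutive states shows that both terms of $f_{i,\Delta_i}(\xi)$ are positive. Thus $f$ is positive at infinity. ∎

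### 4.2 Two and three objectives

Each vertex of $N_1+N_2$ is uniquely a sum $v=v_1+v_2$ with $v_i\in V(N_i)$. We call it *critical* if neither $v_1$ nor $v_2$ is even.

**Theorem 4.2.** *The pair $(N_1,N_2)$ is solvable if, and only if, the following conditions hold:*

(i) *$v_1\equiv v_2$ for every critical vertex $v$ of $N_1+N_2$;*

(ii) *$v_1\equiv v_1'$ whenever two critical vertices $v,v'$ are joined by an edge.*

*Proof.* Let $f$ be positive at infinity. By openness, we may assume that its vertex coefficients are nonzero.

If (i) fails at $v$, then $v_1$ and $v_2$ are independent modulo $2$. Both vertex terms are then negative at some $\sigma\in G$, a contradiction.

Suppose that (i) holds and (ii) fails on an edge. Its summands $\Delta_i=[v_i,v_i']$ form a face at infinity. The lattice points of a line have at most two residues, so every lattice point of $\Delta_1\cup\Delta_2$ is congruent to $v_1$ or $v_1'$. These two residues are independent, so there is $\sigma\in G$ with $\sigma^{v_1}=\sigma^{v_1'}=-1$. Then $f_{i,\Delta_i}(\sigma\xi)=-f_{i,\Delta_i}(\xi)$ for $i=1,2$. Positivity at both $\xi$ and $\sigma\xi$ gives $f_{1,\Delta_1}f_{2,\Delta_2}<0$ on $T$.

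On the other hand, there is an orthant on which the two vertex terms of $f_{1,\Delta_1}$ have opposite signs. Each of them dominates somewhere in this orthant. So $f_{1,\Delta_1}$ has a zero there, a contradiction.

Conversely, assume (i) and (ii), and put
$$g_1:=\sum_{v\in V(N_1)}x^v,\qquad g_2:=-\sum_{v\in V(N_2)}x^v.$$
Let $\Delta$ be a critical face. All vertices of $\Delta_1+\Delta_2$ are critical, its edge graph is connected, and every vertex of $\Delta_i$ is a summand of one of its vertices. So all vertices of $\Delta_1$ and $\Delta_2$ are congruent to each other. Hence $g_{1,\Delta_1}g_{2,\Delta_2}<0$ on $T$, and Lemma 3.3 applies. ∎

Suppose the polyhedra are given by lists of generating points. Linear programming finds the vertices and edges of $N_1+N_2$, so Theorem 4.2 can be checked in polynomial time. One more objective changes this.

**Theorem 4.3.** *Deciding whether a triple of polyhedra is solvable is NP-hard.*

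*Proof.* We reduce from the following NP-complete problem [10, Problem SP4]. Given triples $(a,b,c)$ of elements of a finite set $S$, with repetitions allowed, decide whether some map $S\to\{\pm1\}$ is constant on none of them.

For each $a\in S$ introduce symbols $a_1,a_1',a_2,a_3,a_3'$. The subscript is the *class* of the symbol. Form a *clause* $(a_1,b_2,c_3)$ for each given triple, and for each $a\in S$ the four clauses
$$(a_1,*,a_3'),\quad(*,a_2,a_3'),\quad(a_1',a_2,*),\quad(a_1',*,a_3).$$
Here each $*$ is a new *dummy* symbol, whose class is its position. Call a choice of signs *good* if the non-dummy symbols of every clause take both signs. The four extra clauses force $a_1,a_2,a_3$ to have equal signs. So a good choice exists exactly when the instance has a solution.

Take one coordinate for each clause and two more, $n$ in total. Let $D:=10n$ and $\mathbf 1:=(1,\dots,1)$. For a symbol $s$, let $\delta^s$ have entry $2$ at the clauses containing $s$ and $-8$ at the other clauses. Its last two entries are $(-8,-9)$ if $s$ is a dummy, and $(-9,-8)$ otherwise. Let $N_i$ be the convex hull of the points $\kappa^s:=D\mathbf 1+\delta^s$, for $s$ of class $i$, and the even points
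$$0,\qquad D\mathbf 1,\qquad 2e_j,\qquad D\mathbf 1-De_j\qquad(1\le j\le n).$$
This construction has polynomial size.

For a clause $c=(s_1,s_2,s_3)$, the direction $e_c$ exposes the critical face $(\kappa^{s_1},\kappa^{s_2},\kappa^{s_3})$. We claim that there are no other critical faces. Let $w$, with positive and negative parts $w^\pm$, expose a critical face, and let $s$ be a symbol of class $i$ with $\kappa^s\in N_i^w$. Comparison with the even points gives
$$\langle w,\delta^s\rangle>D\|w^-\|_\infty\ge9\|w^-\|_1 .$$
Hence $\langle w^+,\delta^s\rangle>0$, and so $\sum_{c\ni s}w_c^+>\frac45\|w^+\|_1$. It follows that any three such symbols lie in a common clause. Distinct symbols of the same class share no clause, and the claim follows.

The monomial $x^{\kappa^s}$ has the sign of $x_n$ if $s$ is a dummy, and the sign of $x_{n-1}$ otherwise. So $f$ is positive on the face of a clause exactly when the coefficients of its non-dummy symbols take both signs. By Proposition 3.1 and Lemma 3.3, the triple is solvable exactly when a good choice exists. ∎

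### 4.3 A topological criterion

An even dilation of any one polyhedron makes a tuple solvable, by Lemma 3.3. The next result describes what odd dilations can achieve.

**Theorem 4.4.** *For any tuple $\mathbf N$, the following statements are equivalent:*

(i) *$(k_1N_1,\dots,k_mN_m)$ is solvable for some odd $k_1,\dots,k_m$.*

(ii) *It is solvable for all sufficiently large odd $k_1,\dots,k_m$.*

(iii) *There are closed sets $C_i\subset X_{N_i}$, none containing an antipodal pair, such that every $z\in X_\infty$ has $z_i\in C_i$ for some $i$.*

*Proof.* The implication (ii)⇒(i) is trivial.

(i)⇒(iii): Let $f$ be positive at infinity for the dilated tuple. By compactness, $\max_i\hat f_i(z_i)\ge c>0$ on $X_\infty$. By Lemma 3.1(i), the sets $C_i:=\{\hat f_i\ge c\}$ are as required.

(iii)⇒(ii): Fix $i$, and take $l$, $\Phi$ and $\Psi$ from Lemma 3.1(ii) for $N_i$. The compact sets $K:=\Psi(C_i)$ and $-K$ are disjoint. By the Weierstrass approximation theorem, some polynomial is positive on $K$ and negative on $-K$. Its odd part is positive on $K$. Since $K$ lies in the unit sphere, multiplying the homogeneous components by powers of the squared norm gives a form $q$ of odd degree $d$ that is positive on $K$.

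For odd $k_i\ge dl$, put
$$f_i:=q\big((x^\kappa)_{\kappa\in lN_i\cap\mathbb Z^n}\big)\,Q_{N_i}^{(k_i-dl)/2}\in\mathcal P(k_iN_i).$$
Principal parts are multiplicative, so $\hat f_i$ has the sign of $q\circ\Phi$ and is positive on $C_i$. Hence $f$ is positive at infinity. ∎

For a single polyhedron $N$, let $\theta(N)$ be the least $m$ such that the $m$-tuple $(N,\dots,N)$ is solvable.

**Remark 4.1.** Suppose that, on every face of $N$ without even points, the principal parts of $g_1,\dots,g_q\in\mathcal P(N)$ have no common zero in $T$. Then $\theta(N)\le q+1$, by Lemma 3.3 applied to $(g_1,\dots,g_q,-\sum g_j)$.

**Corollary 4.1.** *Let $k_1,\dots,k_m$ be odd. If $(k_1N,\dots,k_mN)$ is solvable, then $m\ge\operatorname{ind}Y_N+2$. The converse holds when all $k_i$ are large. Moreover,*
$$\operatorname{ind}Y_N+2\le\theta(N)\le n+1,\qquad\theta(kN)=\operatorname{ind}Y_N+2\quad\text{for all large odd }k.$$

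*Proof.* Let $f$ be positive at infinity. For $z\in Y_N$ we have $(z,\dots,z)\in X_\infty$. Positivity at $z$ and at its antipode shows that the numbers $\hat f_i(z)$ take both signs. So $(\hat f_i-\hat f_m)_{i<m}$ is an odd map $Y_N\to\mathbb R^{m-1}\setminus\{0\}$, and $\operatorname{ind}Y_N\le m-2$.

For the converse we verify condition (iii) of Theorem 4.4. If $Y_N=\emptyset$, take $C_i:=X_N$. Otherwise let $u$ be an odd map from $Y_N$ to the unit sphere of the hyperplane $\sum t_i=0$ in $\mathbb R^m$. Then $\max_iu_i>0$ on $Y_N$. Extend $u$ continuously to a map $X_N\to\mathbb R^m$, and put $\tilde u_i:=u_i+M\operatorname{dist}(\cdot,Y_N)$. For large $M$, compactness gives $\max_i\tilde u_i\ge c>0$ on $X_N$. The sets $C_i:=\{\tilde u_i\ge c\}$ cover $X_N$ and contain no antipodal pair.

It remains to prove that $\theta(N)\le n+1$. Take $g$ in the set $\mathcal U$ constructed in Proposition 3.1 for $n$ copies of $N$. If its principal parts in a direction $w$ at infinity had a common zero $\xi\in T$, they would vanish along the curve $t^w\xi$. This contradicts the regularity of that zero. Remark 4.1 now applies. ∎

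We illustrate the corollary with some examples. Let $\Sigma_n$ be the standard simplex in $\mathbb R^n$.

**Example 4.1.** (i) The space $Y_{\Sigma_n}$ is the unit sphere of the $\ell^1$-norm and has index $n-1$. Hence a generic problem with $m\le n$ objectives of odd degrees has no weak Pareto solution. With $n+1$ objectives, all odd degrees are solvable: multiply $x_1,\dots,x_n,-\sum x_j$ by powers of $Q_{\Sigma_n}$.

(ii) Let $N=\prod_j[0,d_j]$ with $d_1$ and $d_2$ odd. The edge from $d_1e_1$ to $d_1e_1+d_2e_2$ and Theorem 4.2 give $\theta(N)>2$. Remark 4.1 applies to the real and imaginary parts of $\prod_j(x_j+\sqrt{-1})^{d_j}$. So $\theta(N)=3$ in every dimension $n\ge2$.

For a lattice polytope $P\subset\mathbb R^{n-1}_+$, put
$$N_P:=\operatorname{conv}\big(\{0,2e_1,\dots,2e_n\}\cup(P\times\{3\})\big).$$
Then $Y_{N_P}$ is the part of $X_{N_P}$ lying over $P\times\{3\}$.

**Example 4.2.** Let $P=\Sigma_r\times\Sigma_r$, and let $v_{ij}$, $0\le i,j\le r$, be the vertices of $P\times\{3\}$. Using barycentric coordinates $p_i,q_j$, send $[(p,q,3),\sigma]$ to the matrix $(\sigma^{v_{ij}}p_iq_j)$. The vertices of each face generate its affine lattice, so this map is injective. It is an odd homeomorphism from $Y_{N_P}$ onto the rank-one matrices whose entries have absolute sum $1$.

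Thus $\operatorname{ind}Y_{N_P}$ is the least $d$ for which there is a continuous map $S^r\times S^r\to S^d$ that is odd in each variable. For $r\ne1,3,7$, this is the least dimension $\operatorname{imm}(r)$ of a Euclidean space in which $\mathbb{RP}^r$ immerses [1, 6]. For these $r$ and all large odd $k$,
$$\theta(kN_P)=\operatorname{imm}(r)+2.$$

We end by showing that the dilation in Theorem 4.4 cannot be omitted. This uses an explicit upper bound.

**Proposition 4.1.** *Let $\rho\ge1$ be the rank of $V(N)$ modulo $2$. Then $\theta(kN)\le\rho+1$ for all odd $k\ge2\rho-1$.*

*Proof.* Fix a point $p_A$ in each affine subspace $A$ of $\mathbb F_2^n$. Let $B\subset V(N)$ be nonempty and linearly independent modulo $2$, and let $A(B)$ be the affine span of its residues. There are unique $t_b\in\{1,2\}$ with
$$\kappa_B:=\sum_{b\in B}t_bb\equiv p_{A(B)}.$$
The sum $t_B:=\sum t_b$ is odd, so $t_B\le2\rho-1$. Summing over such sets $B$, put
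$$g_j:=\sum_{|B|=j}x^{\kappa_B}Q_N^{(k-t_B)/2}\in\mathcal P(kN),\qquad j=1,\dots,\rho.$$

Let $k\Delta$ be a face without even points, and let $A$ be the affine span of $V(\Delta)$ modulo $2$. If $0\in A$, then an odd number $t\le\rho+1$ of vertices of $\Delta$ have an even sum. As $t\le k$, adding $k-t$ copies of one vertex gives an even point of $k\Delta$. So $0\notin A$, and $V(\Delta)$ has rank $j:=\dim A+1$ modulo $2$.

The principal part of $g_j$ on $k\Delta$ is a nonempty sum over the sets $B\subset\Delta$, and each of these has $A(B)=A$. All its terms therefore have the same nonzero sign at each point of $T$. Remark 4.1 completes the proof. ∎

**Example 4.3.** For $n=2^s\ge4$ there is a polyhedron $N\subset\mathbb R^n$ with
$$\theta(N)\ge\sqrt n,\qquad\text{but}\qquad\theta(kN)\le\log_2n+2\quad\text{for all odd }k\ge2s+1.$$
The construction uses a lattice simplex attached to a code, as in [4], and a sign-rank bound. For relations between sign-rank and the $\mathbb Z_2$-index, see [8].

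Index the coordinates by $u\in\mathbb F_2^s$, and let
$$\mathcal H:=\Big\{c\in\mathbb F_2^n\ \Big|\ \sum c_u=0,\ \sum c_uu=0\Big\},\qquad\Lambda:=\{y\in\tfrac12\mathbb Z^n\mid 2y\bmod2\in\mathcal H\}.$$
No word of $\mathcal H$ has weight $2$, so the simplex $\operatorname{conv}\{e_u\}$ meets $\Lambda$ only in its vertices. The coordinate sum maps $\Lambda$ onto $\mathbb Z$. Hence there is an isomorphism $\Lambda\cong\mathbb Z^n$ sending each $e_u$ to a point $(b_u,1)$ with $b_u\in\mathbb N^{n-1}$.

Let $P:=\operatorname{conv}\{b_u\}$, $N:=N_P$ and $v_u:=(b_u,3)$. The linear relations among the $v_u$ modulo $2$ are exactly the words of $\mathcal H$. So $\rho=s+1$, and Proposition 4.1 gives the upper bound. It also follows that, for each $u'\in\mathbb F_2^s$, there is $\sigma\in G$ with $\sigma^{v_u}=(-1)^{u\cdot u'}$ for all $u$.

Now let $f\in\mathcal P(N)^m$ be positive at infinity, and let $a_u\in\mathbb R^m$ be its coefficient vector at $v_u$. The $v_u$ are linearly independent over $\mathbb R$, so the numbers $|\xi^{v_u}|$ take arbitrary positive values on each orthant. Positivity on the faces of $P\times\{3\}$ therefore shows that, for each $u'$,
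$$0\notin\operatorname{conv}\{(-1)^{u\cdot u'}a_u\mid u\in\mathbb F_2^s\}.$$
By separation, there are $t_{u'}\in\mathbb R^m$ with $\operatorname{sgn}\langle t_{u'},a_u\rangle=(-1)^{u\cdot u'}$. Forster [7] proved that a real matrix with the sign pattern of an $n\times n$ Hadamard matrix has rank at least $\sqrt n$. Hence $m\ge\sqrt n$.

## 5 Conclusions

We have studied the Newton polyhedra for which the generic class of [13] has nonempty interior. Pairs are settled by parity, and arbitrary tuples are settled up to odd dilation by a covering property. For $n\ge3$, the number of objectives that guarantees solvability is $n+1$ for a common polyhedron and $2^n$ for arbitrary ones. Two quantitative questions remain: how small the polyhedra in Theorem 4.1 can be, and how large a dilation Theorem 4.4 requires.
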